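# Iterative Atom Refinement: A Sharp Sample Threshold and Overcomplete Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Atom Refinement (IAR) looks for an atom of an unknown dictionary by repeatedly averaging the samples most correlated with the current direction. Christie, Moscoso, Novikov, Papanicolaou and Tsogka proved that it isolates an atom in three steps when the $K$ atoms are orthonormal, the sparsity $s$ is fixed, and all $\binom Ks$ binary codes are observed. We prove three-step convergence of the same algorithm for random incomplete data, polynomially overcomplete dictionaries, and sparsity up to nearly $\log^2K$. For fixed $s$ and orthonormal atoms, the sample threshold has order exactly $K^{2\sqrt s/(\sqrt s+1)}(\log K)^{1/(\sqrt s+1)}$. Below it, the iteration freezes after one step. Enlarging the first selection removes this barrier and gives exact recovery of the dictionary from $K\log^8K$ samples.

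## 1. Introduction

We show that Iterative Atom Refinement (IAR), the dictionary-learning algorithm of Christie, Moscoso, Novikov, Papanicolaou and Tsogka [1], converges from a random start on incomplete data and for overcomplete dictionaries. We also determine how many samples it needs. The theorem of [1] assumes orthonormal atoms, fixed sparsity, and a data set containing every possible support. Convergence for partial data and nonorthogonal atoms was observed there numerically and left unproved.

The analysis in [1] rests on an exact symmetry of the data, which makes each step preserve the ranking of the atoms. Sampling destroys this symmetry, and correlations between atoms can also change the ranking. We replace order preservation by a quantitative estimate. After one step, the expected selection counts decay like a power of their rank, and this decay is strong enough to survive both perturbations.

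Let $A=[a_1,\dots,a_K]\in\mathbb R^{N\times K}$ have unit columns. We observe
$$Y=AX,\qquad Y=[y_1,\dots,y_M],\qquad X=[x_1,\dots,x_M],$$
where each $x_i\in\{0,1\}^K$ has exactly $s\ge2$ ones. Sample $i$ *contains* atom $j$ if $x_{ji}=1$. One step of IAR selects the $L=M/K$ samples most correlated with the current direction and moves to their normalized mean. An atom is *isolated* when every selected sample contains it.

Suppose the supports are independent and uniform, and put
$$c_s=\frac{\sqrt s-1}{\sqrt s+1},\qquad M_*=K^{1+c_s}(\log K)^{1/(\sqrt s+1)}.$$
For fixed $s$, the following statements hold with probability tending to one.

1. For orthonormal atoms, IAR isolates an atom in three steps if $M\gg M_*$ (Theorem 3.3). If $K\ll M\ll M_*$, it stops moving after one step, nearly orthogonal to every atom (Theorem 4.1).
2. Three-step convergence also holds for a class of deterministic incoherent dictionaries, and for random dictionaries with $N\gg K^{c_s}(\log K)^{1+1/(\sqrt s+1)}$.
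3. With one more factor of $\log K$ in the sample size, $(1+\eta)K\log K$ restarts recover $A$ and $X$ exactly, for any fixed $\eta>0$ (Theorem 2.1).
4. If the first selection is enlarged, $M\ge K\log^8K$ suffices, and the dictionary may still be polynomially overcomplete (Corollary 4.2).

Up to logarithmic factors, the conditions for the unmodified algorithm compare with those of [1] as follows.

| $s$ | Samples in [1] | Samples here | Atoms in [1] | Atoms here (random dictionary) |
|---|---|---|---|---|
| 2 | $K^2$ | $K^{1.171\ldots}$ | $K\le N$ | $K\le N^{5.828\ldots}$ |
| 4 | $K^4$ | $K^{4/3}$ | $K\le N$ | $K\le N^{3}$ |
| 9 | $K^9$ | $K^{3/2}$ | $K\le N$ | $K\le N^{2}$ |

At the cost of further logarithmic factors, Theorems 2.1 and 3.3 allow $s=o((\log K/\log\log K)^2)$. Every step and every restart uses the same samples.

Among correlation-based methods, the clustering algorithms of Arora, Ge and Moitra [2] and of Agarwal, Anandkumar and Netrapalli [3] recover incoherent overcomplete dictionaries, the latter from nearly linearly many samples. The spectral method of Novikov and White [4] reaches almost linear sparsity. These methods allow larger sparsity than we do. They extract atoms from a correlation graph or from weighted covariance matrices, whereas our subject is an iteration started without any information.

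For iterative methods, the overcomplete guarantees for alternating minimization [5] and thresholded $K$-means [6] are local. Gradient and subgradient methods converge from a random start for orthogonal dictionaries [7, 8], and Qu et al. [9] study an overcomplete optimization landscape. Wu and Zhou [10] show that randomly initialized tensor power iteration needs polynomially many steps in an overcomplete regime. After [1], the closest work is that of Chen et al. [11]. They prove feature recovery for a wide sparse autoencoder whose biases control the fraction of samples activating each neuron, much as the selection rule does in IAR. We know of no earlier proof that a typical uniform start reaches an atom of a polynomially overcomplete dictionary in a bounded number of steps.

Several ingredients come from [1]: the Gaussian representation of the start, the second-moment estimate for subset sums, the use of the gap between the two largest correlations, and the count of samples containing two strong atoms. The exponent $c_s$ also appears there, in the size of the leading selection probability. The power-law estimate, the control of sampling and of cross-talk between atoms, the lower bound, and the enlarged first selection are the contributions of this paper.

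Section 2 describes the algorithm and states the recovery theorem. Section 3 gives the separation lemmas and the single-atom theorem, and deduces full recovery. Section 4 treats the sample barrier. Sections 5–7 contain the remaining proofs, Section 8 concludes, and the Appendix collects Gaussian estimates.

## 2. Iterative Atom Refinement

### 2.1. Recovery of one atom

As in [1], we take $L=M/K$ to be an integer. We allow the first selection to have a different size $L_0$, and put $L_r=L$ for $r\ge1$. The *original IAR* is the case $L_0=L$.

**Algorithm (one run).**

1. **Initialization.** Choose $d^{(0)}$ uniformly on the unit sphere, independently of $A$ and $X$.
2. **Selection.** Let $S^{(r)}$ index the $L_r$ largest values of $\langle d^{(r)},y_i\rangle$. Break ties in favor of members of $S^{(r-1)}$, when $r\ge1$, and then by index.
3. **Update.** Set $\bar y^{(r+1)}=L_r^{-1}\sum_{i\in S^{(r)}}y_i$ and $d^{(r+1)}=\bar y^{(r+1)}/\|\bar y^{(r+1)}\|_2$, and return to step 2. Discard the run if the mean vanishes.

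The atom-selection frequencies of [1] are
$$p^{(r+1)}_j=\frac1{L_r}\sum_{i\in S^{(r)}}x_{ji}.$$
They sum to $s$, and $\bar y^{(r)}=Ap^{(r)}$.

We parametrize $L_0$ as follows. Let $\Psi$ be the standard Gaussian upper tail, and put
$$\ell=\log K,\qquad q=\Psi^{-1}(1/K),\qquad \tau_*=\frac1{\sqrt s+1}.$$
Thus $c_s=1-2\tau_*=(s-1)\tau_*^2$. For $0<\tau\le\tau_*$, define
$$\lambda=\tau q,\qquad b=\lambda\sqrt{s-1},\qquad \alpha=q+(s-1)\lambda,\qquad\theta=\Psi(\alpha/\sqrt s),$$
$$L_0=\lceil\theta M\rceil,\qquad \Lambda=sL\,\Psi(b),\qquad h=\frac{\Lambda}{\theta M}.$$
If the start is scaled to be a standard Gaussian vector, the best atom has correlation near $q$ and the first threshold is near $\alpha$. The number of selected samples containing the best atom then has order $\Lambda$, and its frequency has order $h$.

The choice $\tau=\tau_*$ gives $\alpha=\sqrt s\,q$ and $L_0=L$, so it is the original IAR. In this case, for fixed $s$, Mills' ratio gives
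$$h=s\Psi(\sqrt{c_s}\,q)\asymp K^{-c_s}\ell^{-\tau_*},\qquad \Lambda\asymp M/M_*.\tag{2.1}$$

### 2.2. Recovery of the full dictionary

Among $K\log K$ runs, some may fail. The coupon-collector argument of [1] counts every run as a success, so we add a test that removes failures. It is in the spirit of the pairwise tests of [2, 3].

Stop each run after three steps, and *accept* it if
$$\langle y_i,y_{i'}\rangle>\tfrac12\qquad\text{for all }i,i'\in S^{(2)}.$$
An accepted run returns the binary row $\big(\mathbf 1\{\langle\bar y^{(3)},y_i\rangle>\tfrac12\}\big)_{i\le M}$. Stack the distinct returned rows into a matrix $\widehat X$, and output $\widehat A=Y\widehat X^\dagger$.

**Theorem 2.1 (Exact recovery from random starts).** *Suppose that (A1)–(A3) of Section 3.1 hold and that $\tau^6\Lambda/\ell\to\infty$. Fix $\eta\in(0,1)$. For all large $K$ and every $t>0$, if the number of independent runs satisfies*
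$$R\ge(1+\eta)K(\log K+t),$$
*then, with probability at least $1-e^{-t}-1/K$, we have $(\widehat A,\widehat X)=(A,X)$ up to a permutation of the atoms.*

The proof is in Section 3.5.

## 3. Separation and convergence

### 3.1. The model

Write $G=A^TA$ and
$$\mu=\max_{j\ne l}|G_{jl}|,\qquad\kappa=\max_j\sum_{l\ne j}|G_{jl}|.$$
All limits are as $K\to\infty$, and $s,\tau,M,N$ may depend on $K$. Constants $c,C>0$, including implicit ones, depend at most on a fixed error parameter $\eta$.

**Assumptions.**

- **(A1) Sparsity.** We have $s\ge2$, $b\to\infty$ and $\tau\ell/\log\ell\to\infty$.
- **(A2) Data.** The $x_i$ are independent and uniform among binary vectors with $s$ ones, and $\tau^6\Lambda\to\infty$.
- **(A3) Dictionary.** One of the following holds.
  - (i) $A$ is deterministic, $\mu\le\ell^{-7}$ and $\kappa\le Kh\,\ell^{-7}$.
  - (ii) The atoms are independent and uniform on the unit sphere, independently of $X$, and $\tau^8Nh/\ell\to\infty$.

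For the original IAR, (A1) says that $2\le s=o((\ell/\log\ell)^2)$. Orthonormal dictionaries satisfy (A3)(i). The results of Sections 2 and 3 also hold for the full combinatorial data of [1]. In that case, every sum over samples to which we apply a concentration inequality equals its mean.

Under (A1), we have $s\le\tau^{-2}=o(\ell^2)$ and $\theta\ge1/K$, and $K^\tau$ exceeds every fixed power of $\ell$. Also $q^2=2\ell-O(\log\ell)$, and $\Psi(aq)=K^{-a^2}\ell^{O(1)}$ uniformly for $0\le a\le3$. Hence, for large $K$,
$$h=K^{-(1-1/s)(1-\tau)^2}\ell^{O(1)}\le K^{-1/6},\qquad \frac{s^2L}{K}\le K^{-\tau}\Lambda.\tag{3.1}$$
The first inequality uses $(1-1/s)(1-\tau_*)^2=c_s>1/6$. The second uses $K\Psi(b)\ge K^{2\tau_*}\ell^{-O(1)}$.

In particular, for the original IAR the growth conditions in (A2), (A3)(ii) and Theorem 2.1 all hold once
$$\min(M/K,\,N)\ge K^{c_s}\ell^{C_0},$$
where $C_0$ is an absolute constant.

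### 3.2. A power law for the expected counts

Write $d^{(0)}=\xi/\|\xi\|_2$ with $\xi\sim\mathcal N(0,I_N)$, and set $g=A^T\xi$. The first step ranks the samples by their *scores* $\langle g,x_i\rangle$. For a constant $\gamma>0$, put
$$\delta=\gamma\tau,\qquad\alpha_\pm=\alpha\pm\gamma/q.$$
With $g$ fixed and $x$ a uniform code, define the expected counts
$$\nu^\pm=M\,\mathbb P_x\{\langle g,x\rangle\ge\alpha_\pm\},\qquad
\nu_j^\pm=M\,\mathbb P_x\{j\in\operatorname{supp}x,\ \langle g,x\rangle\ge\alpha_\pm\}.$$

**Lemma 3.1 (Profile of the first selection).** *Assume (A1) and fix $\eta\in(0,1)$. There are $\gamma\in(0,1/100)$ and $B\ge1$, depending only on $\eta$, with the following property. Let $E_k$ be the event that $g$ satisfies:*

- (a) $g_j<g_k\le q+B/q$ for all $j\ne k$;
- (b) $\nu^+\le(1-\delta/2)\theta M$ and $\nu^-\ge(1+\delta/2)\theta M$;
- (c) $\Lambda/B\le\nu_k^+\le\nu_k^-\le B\Lambda$, and $\nu_j^-\le(1-5\delta)\nu_k^+$ for all $j\ne k$;
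- (d) for every integer $m\ge1$, at most $Bm^2e^{m/\tau}$ indices $j$ have $\nu_j^->Be^{-m}\Lambda$;
- (e) $\nu_j^-\le B\ell^2sL\,\Psi\big((\alpha_--g_j)/\sqrt{s-1}\big)+2s^2L/K$ for all $j$.

*Then, for large $K$, we have $\mathbb P_\xi(E_k)\ge(1-\eta)/K$ for every $k$ and every fixed dictionary with $\mu\le\ell^{-7}$.*

By (a), the events $E_k$ are disjoint, so their union has probability at least $1-\eta$. Part (d) says roughly that the atom of rank $j$ has expected count at most $\Lambda j^{-\tau}$. This allows us to control all $K$ counts even when $\Lambda$ grows arbitrarily slowly.

### 3.3. Separation after the first step

Let $n_j=L_0p_j^{(1)}$ be the number of samples in $S^{(0)}$ containing $j$. The second step ranks the samples by $\langle Gn,x_i\rangle$. Put
$$\varepsilon=\frac{\delta}{2s},\qquad\Delta=40+LK^{-1/2}.$$
Then $\varepsilon\ge\gamma\tau^3/2$. Under (A2), $L/s^2\ge\Lambda/s^3\ge\tau^6\Lambda\to\infty$, so $\Delta=o(L/s^2)$.

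**Lemma 3.2 (Separation of the sampled counts).** *Assume (A1)–(A3) and fix $\eta$. There is an event $\mathcal B$ with $\mathbb P(\mathcal B)\le e^{-c\tau^3\Lambda}+K^{-9}$ outside which*
$$\mu\le\ell^{-7},\quad\text{and no two atoms lie together in more than }\Delta\text{ samples.}\tag{3.2}$$
*Moreover, on $E_k\setminus\mathcal B$ there are a number $V>0$ and a set $H$ of atoms such that:*

- (a) $n_k\ge(1-\delta)V$, while $n_j\le(1-4\delta)V$ for $j\ne k$ and $n_j\le\varepsilon V$ for $j\notin H$;
- (b) at least $L$ samples contain $k$, and at most $\Delta$ samples contain two or more members of $H$;
- (c) $\|Gn-n\|_\infty\le\varepsilon V$.

Both lemmas are proved in Section 6.

### 3.4. Convergence to one atom

**Theorem 3.3 (Three-step convergence).** *Assume (A1)–(A3), and let $k$ maximize $\langle d^{(0)},a_k\rangle$. With probability tending to one, simultaneously for all $r\ge3$,*
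$$p_k^{(r)}=1,\qquad\|d^{(r)}-a_k\|_2=o(1),\qquad
\{i:\langle\bar y^{(r)},y_i\rangle>\tfrac12\}=\{i:x_{ki}=1\}.$$

For the original IAR and fixed $s$, (2.1) shows that the sample condition is precisely $M/M_*\to\infty$. In Section 5 we prove that the conclusion holds on $E_k\setminus\mathcal B$.

One estimate is needed both there and for full recovery. Put $\rho=2\Delta/L$. Suppose that $p\ge0$ has sum $s$, that $1-\rho\le p_k\le1$, and that $p_j\le\rho$ for $j\ne k$. Then $|\langle p,x_i\rangle-x_{ki}|\le s\rho$ and $\|Gp-p\|_\infty\le s\mu$. Thus, under (3.2),
$$|\langle Ap,y_i\rangle-x_{ki}|\le s\rho+s^2\mu=o(1)\qquad\text{for every }i.\tag{3.3}$$

### 3.5. Full dictionary recovery

*Proof of Theorem 2.1.* Apply the lemmas with $\eta/4$ in place of $\eta$. The stronger sample condition gives $\mathbb P(\mathcal B)\le K^{-8}$. By Markov's inequality, the pair $(A,X)$ satisfies $\mathbb P(\mathcal B\mid A,X)\le K^{-3}$ with probability at least $1-K^{-5}$. Any such pair satisfies (3.2), since (3.2) does not involve $\xi$.

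We next check that $X$ has full row rank. The matrix Chernoff bound [12, Theorem 1.1] applies to a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $s$. If the mean of the sum has least eigenvalue $w$, then the sum has least eigenvalue above $w/2$, except with probability at most $Ke^{-w/(8s)}$. Here
$$\mathbb E\,XX^T\succeq sL\,\frac{K-s}{K-1}\,I\succeq\frac{sL}2I.$$
So $XX^T$ is singular with probability at most $Ke^{-L/16}\le K^{-5}$. From now on, fix $(A,X)$ with both properties.

*Every accepted run returns a row of $X$.* Samples with disjoint supports have inner product at most $s^2\mu<1/2$. In an accepted run, the supports of the $L$ samples in $S^{(2)}$ therefore intersect pairwise.

Suppose they have no common atom, and fix one of these supports, $T$. For each $j\in T$, choose a selected support $T_j$ that misses $j$. A selected sample containing $j$ must meet $T_j$, so by (3.2) there are at most $s\Delta$ such samples. Every selected sample meets $T$, and hence $L\le s^2\Delta$. This contradicts $\Delta=o(L/s^2)$.

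Thus $p_k^{(3)}=1$ for some $k$, and $p_j^{(3)}\le\Delta/L$ for $j\ne k$. By (3.3), the run returns row $k$.

*Every row is returned.* On $E_k\setminus\mathcal B$ we have $p_k^{(3)}=1$, so the run is accepted and returns row $k$. Given $(A,X)$, this event has probability at least
$$\frac{1-\eta/4}{K}-K^{-3}\ge\frac1{(1+\eta)K}.$$
The runs are conditionally independent. Some row is therefore missed with probability at most $Ke^{-R/((1+\eta)K)}\le e^{-t}$. If none is missed, then $\widehat X=X$ after a permutation, and $\widehat A=AXX^\dagger=A$. ∎

## 4. The sample barrier and how to overcome it

### 4.1. Freezing below the threshold

Each selected sample contributes to the next iterate, and so has an advantage at the next selection. When the sample is too small, this advantage is decisive.

**Theorem 4.1 (Sharpness of the threshold).** *Fix $s\ge2$, let $A^TA=I$, and let the codes be independent and uniform. If $M/K\to\infty$ and $M/M_*\to0$, then with probability tending to one the original IAR satisfies, for all $r\ge1$,*
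$$S^{(r)}=S^{(0)},\qquad\max_jp_j^{(r)}\le\frac{\sqrt s+1}{L},\qquad\max_j|\langle d^{(r)},a_j\rangle|\le\frac2{\sqrt L}.$$
*For $s\ge5$, this holds under any rule for breaking ties.*

The proof is in Section 7.

### 4.2. A larger first selection

Lowering $\tau$ lowers the first threshold, which admits more of the samples containing the best atom. For fixed $s$ and $\tau$, (3.1) shows that Theorem 2.1 applies to random dictionaries once
$$M\ge K^{1+(s-1)\tau^2}\ell^{C_0},\qquad N\ge K^{(1-1/s)(1-\tau)^2}\ell^{C_0}.$$
Thus $\tau$ trades sample size against overcompleteness. Letting it tend to zero gives a nearly linear sample size.

**Corollary 4.2 (Nearly linear sample size).** *Let $2\le s=o(\ell/\log\ell)$, and choose $\tau$ so that $b=\sqrt{\log\ell}$. Suppose there are $M\ge K\ell^8$ independent uniform codes. Let the atoms be orthonormal, or random as in (A3)(ii) with $N\ge K^{1-1/s}\ell^{C_0}$, where $C_0$ is a sufficiently large absolute constant. Then the conclusions of Theorems 2.1 and 3.3 hold.*

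*Proof.* For large $K$ we have $b\le\sqrt{c_s}\,q$, which means $\tau\le\tau_*$. Also $\tau\ell/\log\ell\asymp\sqrt{\ell/(s\log\ell)}\to\infty$, so (A1) holds. Since $\Psi(b)\ge1/\ell$, we get $\tau^6\Lambda/\ell\ge(\tau\ell)^6\to\infty$. Finally, (3.1) gives $h\ge K^{-(1-1/s)}\ell^{-O(1)}$, which implies (A3)(ii) in the random case. ∎

At least $K/s$ samples are needed for every atom to occur in the data. This sample size is therefore optimal among all methods, up to logarithmic factors.

## 5. Proof of Theorem 3.3

By Lemmas 3.1 and 3.2, the event $\bigcup_kE_k\setminus\mathcal B$ has probability at least $1-\eta-o(1)$. Since $\eta$ is arbitrary, it suffices to prove the conclusion on $E_k\setminus\mathcal B$. On this event, $k$ has the largest initial correlation.

**The second step.** If sample $i$ contains $k$, then Lemma 3.2(a) and (c) give
$$\langle Gn,x_i\rangle\ge(1-\delta)V-s\varepsilon V=(1-\tfrac32\delta)V.$$
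If it misses $k$ and contains at most one member of $H$, they give
$$\langle Gn,x_i\rangle\le(1-4\delta)V+2s\varepsilon V=(1-3\delta)V.$$
There are at least $L$ samples of the first kind, so none of the second kind is selected. By Lemma 3.2(b), all but at most $\Delta$ members of $S^{(1)}$ contain $k$. Together with (3.2), this yields
$$p_k^{(2)}\ge1-\Delta/L,\qquad p_j^{(2)}\le2\Delta/L=\rho\quad(j\ne k).$$

**The third and later steps.** The vector $p^{(2)}$ satisfies the hypotheses of (3.3). Every sample containing $k$ therefore outranks every sample missing $k$. It follows that $p_k^{(3)}=1$ and, by (3.2), that $p_j^{(3)}\le\Delta/L$ for $j\ne k$. These bounds again imply the hypotheses of (3.3), so by induction they hold for all $r\ge3$.

The identity for row $k$ now follows from (3.3). Finally,
$$\|\bar y^{(r)}-a_k\|_2^2\le\sum_{j\ne k}\big(p_j^{(r)}\big)^2+s^2\mu\le s\rho+s^2\mu=o(1),$$
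and normalizing $\bar y^{(r)}$ at most doubles its distance from $a_k$. ∎

## 6. Proofs of the separation lemmas

### 6.1. Proof of Lemma 3.1

**Step 1: Conditioning on the leading atom.** Choose $\gamma<1/100$ small and $U$ large so that
$$\int_{-U}^Ue^{-u}\exp(-e^{10\gamma-u})\,du>1-\eta/2.\tag{6.1}$$
This is possible because the integral over $\mathbb R$ equals $e^{-10\gamma}$.

Condition on $g_k=y=q+u/q$, where $|u|\le U$. The other coordinates are Gaussian, with means $G_{jk}y$ and covariances $G_{jl}-G_{jk}G_{lk}$. They satisfy the hypotheses of Lemma A.1. By part (iii) of that lemma, the event
$$\max_{j\ne k}g_j\le y-10\gamma/q\tag{6.2}$$
has conditional probability $\exp(-e^{10\gamma-u})+o(1)$. It implies (a) when $B\ge U$.

Let $F_n(t)$ be the fraction of $n$-element subsets of $\{1,\dots,K\}\setminus\{k\}$ on which $g$ has sum at least $t$. Splitting the supports according to whether they contain $k$ gives
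$$\nu_k^\pm=sL\,F_{s-1}(\alpha_\pm-y),\qquad \nu^\pm=M(1-s/K)F_s(\alpha_\pm)+\nu_k^\pm,\tag{6.3}$$
$$\nu_j^-\le sL\,F_{s-1}(\alpha_--g_j)+s^2L/K\qquad(j\ne k).\tag{6.4}$$

**Step 2: Concentration at finitely many levels.** Let $m_*=\lceil\tau\ell\rceil$, so that $m_*/\lambda=(1/2+o(1))q$. Consider $F_s$ at the levels $\alpha_\pm$, and $F_{s-1}$ at the levels
$$\alpha_+-y,\qquad\alpha_+-y+8\gamma/q,\qquad t_m=\alpha_--y+m/\lambda\quad(0\le m\le m_*).$$

We check that Lemma A.1(ii) applies with $v=t/\sqrt n$. For $F_s$, we have $0\le v\le q+o(1)$ and $n\ge2$. The levels for $F_{s-1}$ are positive and at most $(\sqrt s-1/2+o(1))q$. This gives $v\le q$ when $s\ge3$, and $v\le0.92q$ when $s=2$. In every case $v^2\le0.9(n+1)\ell$.

There are $O(\ell)$ levels. By Chebyshev's inequality, outside conditional probability $O(\ell^{-1/2})$,
$$F_n(t)=(1+O(1/\ell))\,\Psi(t/\sqrt n)\quad\text{at all these levels.}\tag{6.5}$$
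We assume (6.2) and (6.5) from now on. Both $1/\ell$ and $K^{-\tau}$ are $o(\delta)$.

**Step 3: The gap and the threshold.** For $t=(s-1)\lambda+O(1/q)$, the bound (A.1) and the assumption $b\to\infty$ give
$$\frac d{dt}\log\Psi\big(t/\sqrt{s-1}\big)=-(1+o(1))\lambda.$$
Hence $\nu_k^\pm\asymp\Lambda$, by (6.3) and (6.5). For $j\ne k$, (6.2) gives $\alpha_--g_j\ge\alpha_+-y+8\gamma/q$. Since $F_{s-1}$ is nonincreasing and $\lambda\gamma/q=\delta$, (6.4) and (3.1) yield
$$\frac{\nu_j^-}{\nu_k^+}\le e^{-(8+o(1))\delta}(1+O(1/\ell))+O(K^{-\tau})\le1-5\delta.$$
This proves (c).

Next, $\alpha_-\ge s\lambda$, so (A.1) gives
$$\Psi(\alpha_+/\sqrt s)\le e^{-\delta}\theta,\qquad\Psi(\alpha_-/\sqrt s)\ge e^\delta\theta.$$
Also $\nu_k^\pm\le Ch\theta M=o(\delta\theta M)$, by (3.1). Now (b) follows from (6.3) and (6.5).

**Step 4: The power law.** Let $1\le m\le m_*$. By (A.1), $\Psi(t_m/\sqrt{s-1})\le Ce^{-m}\Psi(b)$. Also $K^{-\tau}\le e^{1-m}$. Thus (6.4), (6.5) and (3.1) show that
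$$g_j\le y-m/\lambda\quad\Longrightarrow\quad\nu_j^-\le Ce^{-m}\Lambda.$$

By Lemma A.1(i) with $n=1$, the conditional expectation of the number of $j\ne k$ with $g_j>y-m/\lambda$ is at most
$$2K\Psi(y-m/\lambda)\le Ce^{qm/\lambda}=Ce^{m/\tau}.$$
Here we used (A.1) and $y-m/\lambda\ge q/3$. Apply Markov's inequality and sum the bounds $C/(Bm^2)$ over $m$. For large $B$, this proves (d) for $m\le m_*$ outside conditional probability $\eta e^{-U}/4$. For $m>m_*$, (d) is automatic because $e^{m/\tau}>K$.

**Step 5: An envelope at all levels.** By Lemma A.1(i) and Markov's inequality, outside conditional probability $O(1/\ell)$,
$$F_{s-1}(v\sqrt{s-1})\le\ell^2\Psi(v)\qquad\text{for }v=i/q,\quad i=0,1,\dots,\lceil2q^2\rceil.$$
Between adjacent grid points, $\Psi$ changes by a bounded factor, and $\Psi(2q)\le K^{-2}$. By monotonicity,
$$F_{s-1}(v\sqrt{s-1})\le C\ell^2\big(\Psi(v)+K^{-2}\big)\qquad\text{for all real }v.$$
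Substituting in (6.3) and (6.4) proves (e).

**Step 6: Removing the conditioning.** The density of $u=q(g_k-q)$ on $[-U,U]$ is $(1+o(1))e^{-u}/K$. Fatou's lemma and (6.1) give
$$\liminf K\,\mathbb P_\xi(E_k)\ge\int_{-U}^Ue^{-u}\Big(\exp(-e^{10\gamma-u})-\tfrac14\eta e^{-U}\Big)du>1-\tfrac34\eta.$$
The argument applies to every sequence of admissible dictionaries and indices $k$, so the bound is uniform. ∎

### 6.2. Proof of Lemma 3.2

We use the Chernoff bounds for a sum $Z$ of independent $[0,1]$-valued variables with $\mathbb EZ\le w$:
$$\mathbb P\{|Z-\mathbb EZ|\ge t\}\le2e^{-t^2/(3w)}\quad(0\le t\le w),\qquad
\mathbb P\{Z\ge t\}\le\Big(\frac{e\,\mathbb EZ}t\Big)^t\quad(t>0).\tag{6.6}$$
The event $\mathcal B$ is the union of the exceptional events found below. In Steps 1–3 we condition on $A$ and $\xi$, and assume that $E_k$ holds. The $E_k$ are disjoint, so no union bound over $k$ is needed.

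**Step 1: Bracketing the selected set.** By Lemma 3.1(b) and (6.6), outside probability $4e^{-c\delta^2\theta M}$, at most $L_0$ scores reach $\alpha_+$ and at least $L_0$ scores reach $\alpha_-$. Then
$$\{i:\langle g,x_i\rangle\ge\alpha_+\}\subseteq S^{(0)}\subseteq\{i:\langle g,x_i\rangle\ge\alpha_-\}.\tag{6.7}$$
Let $n_j^\pm$ count the samples that contain $j$ and have score at least $\alpha_\pm$. These are binomial variables with means $\nu_j^\pm$, and (6.7) gives $n_j^+\le n_j\le n_j^-$.

**Step 2: Sampling error.** Set $V=\nu_k^+$. Let $m_0$ be the least positive integer with $Be^{-m_0}\Lambda\le e^{-2}\varepsilon V$, and put
$$H=\{j:\nu_j^->Be^{-m_0}\Lambda\}.$$
This set contains $k$ and depends only on $g$. Since $m_0=O(\log(1/\tau))$, Lemma 3.1(d) gives
$$\log|H|=O\big(\tau^{-1}\log(1/\tau)\big).$$
This is $O(\tau^{-2})$, and by (A1) it is also $o(\ell)$.

By Lemma 3.1(c) and (6.6), outside probability $C|H|e^{-c\delta^2\Lambda}$,
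$$n_k^+\ge(1-\delta)V,\qquad n_k^-\le2B\Lambda,\qquad n_j^-\le(1-4\delta)V\quad(j\in H\setminus\{k\}).$$

Indices with $\nu_j^-=0$ have $n_j^-=0$. Group the other indices outside $H$ by the integer $i\ge1$ for which
$$Be^{-m_0-i}\Lambda<\nu_j^-\le Be^{-m_0-i+1}\Lambda.$$
In group $i$, the second bound in (6.6) gives $\mathbb P\{n_j^-\ge\varepsilon V\}\le e^{-i\varepsilon V}$. By Lemma 3.1(d),
$$\sum_{j\notin H}\mathbb P\{n_j^-\ge\varepsilon V\}\le\sum_{i\ge1}B(m_0+i)^2e^{(m_0+i)/\tau-i\varepsilon V}\le e^{-\varepsilon V/2}.$$
The last inequality holds because $\varepsilon V\ge c\tau^3\Lambda$ and $\tau^3\Lambda\gg\tau^{-2}$.

Since $\theta M\ge\Lambda$, the failure probabilities in Steps 1 and 2 total at most $e^{-c\tau^3\Lambda}$. This proves (a), together with $\|n\|_\infty\le2B\Lambda$.

**Step 3: Degrees and pairs.** The number of samples containing $k$ has mean $sL\ge\max(2L,\Lambda)$. It is therefore at least $L$ outside probability $2e^{-\Lambda/12}$.

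The number of samples containing two members of $H$ has mean at most $s^2|H|^2L/K=LK^{-1+o(1)}$. By (6.6), it exceeds $\Delta$ with probability at most
$$(K^{-1/2+o(1)})^{40}\le K^{-19}.$$
This proves (b). The same estimate applies to each fixed pair of atoms, without conditioning. A union bound gives the second assertion of (3.2).

**Step 4: Cross-talk for deterministic dictionaries.** Assume (A3)(i). We may suppose $\mu>0$, since otherwise $Gn=n$. Define
$$f(t)=\Psi\Big(\frac{\alpha_--t}{\sqrt{s-1}}\Big)\mathbf 1\{t\le q+B/q\},\qquad W_j=\sum_{l\ne j}|G_{jl}|f(g_l).$$
Then $0\le f\le C\Psi(b)$. We first bound $W_j$ without conditioning on $g$.

Let $m=\lceil12\ell\rceil$ and $\beta=m\mu=O(\ell^{-6})$. Any $r\le m$ distinct coordinates of $g$ have covariance between $(1-\beta)I$ and $(1+\beta)I$. If $Z\sim\mathcal N(0,1+\beta)$, then
$$\mathbb Ef(Z)\le\Psi\big(\alpha_-/\sqrt{s+\beta}\big)\le C\theta.$$
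The density comparison (A.2) therefore gives $\mathbb E\prod_{a=1}^rf(g_{l_a})\le(C\theta)^r$ for distinct $l_1,\dots,l_r$.

Expand $W_j^m$ and group equal indices. An $m$-element set has at most $\binom mrm^{m-r}$ partitions into $r$ blocks. Hence
$$\mathbb EW_j^m\le\sum_{r=1}^m\binom mr\big(Cm\mu\Psi(b)\big)^{m-r}(C\kappa\theta)^r\le\big(C\kappa\theta+Cm\mu\Psi(b)\big)^m.$$
By Markov's inequality, outside probability $K^{-11}$, we have $W_j\le C(\kappa\theta+\ell\mu\Psi(b))$ for all $j$.

Fix such a $g$ in $E_k$. Use Lemma 3.1(e), together with $s\le\ell^2$, $1/K\le\theta$ and $L\theta=\Lambda/(Kh)$. We obtain
$$\sum_{l\ne j}|G_{jl}|\nu_l^-\le C\Lambda\Big(\frac{\ell^4\kappa}{Kh}+\ell^3\mu\Big)\le C\ell^{-3}\Lambda=o(\varepsilon V).$$
The left side is the conditional mean of $\sum_{l\ne j}|G_{jl}|n_l^-$. This is a sum over samples of independent terms in $[0,s\mu]$. After rescaling, (6.6) shows that it exceeds $\varepsilon V$ with probability at most $e^{-\varepsilon V/(s\mu)}\le K^{-12}$. Since $n_l\le n_l^-$, a union bound over $j$ proves (c).

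**Step 5: Cross-talk for random dictionaries.** Assume (A3)(ii). A coordinate of a uniform unit vector in $\mathbb R^N$ is sub-Gaussian with variance proxy $1/N$. Put $\omega_j=\langle a_j,d^{(0)}\rangle$. Outside probability $K^{-10}$, both $\mu$ and $\max_j|\omega_j|$ are at most $C\sqrt{\ell/N}$. Since $N\ge1/h\ge K^{1/6}$, this gives $\mu\le\ell^{-7}$.

Write $a_j=\omega_jd^{(0)}+a_j'$, and condition on $\xi$, $X$ and all the $\omega_j$. This determines $g$ and $n$. The vectors $a_j'$ remain independent and rotationally invariant in the hyperplane orthogonal to $d^{(0)}$, with norms at most one. We have
$$(Gn-n)_j=\omega_j\sum_{l\ne j}\omega_ln_l+\sum_{l\ne j}n_l\langle a_j',a_l'\rangle.$$
Given also $a_j'$, the last sum is centered and sub-Gaussian with variance proxy $\|n\|_2^2/(N-1)$. So, outside probability $K^{-10}$,
$$\|Gn-n\|_\infty\le C\Big(\frac\ell N\|n\|_1+\sqrt{\frac\ell N}\,\|n\|_2\Big).$$

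Now $\|n\|_1=sL_0\le2s\Lambda/h$, and Step 2 gives $\|n\|_2^2\le2B\Lambda\|n\|_1$. The bound is therefore at most $C\Lambda(z+\sqrt z)$, where $z=s\ell/(Nh)=o(\tau^6)$. This is $o(\varepsilon V)$, which proves (c). ∎

## 7. Proof of Theorem 4.1

Here $\tau=\tau_*$ is fixed, $\Lambda\to0$ by (2.1), and the $g_j$ are independent standard Gaussians. Constants in this section may also depend on $s$.

Fix $\eta$ and work on $\bigcup_kE_k$. Lemma 3.1 does not use (A2), so this event has probability at least $1-\eta$. Since $\theta M=L\to\infty$, the inclusion (6.7) holds there with probability $1-o(1)$. Call a sample *high* if its score is at least $\alpha_-$. By (6.7), every sample in $S^{(0)}$ is high.

**Step 1: No atom is selected often.** Let $J$ be the least integer greater than $1/\tau$. For a binomial variable, $\mathbb P\{n_j^-\ge J\mid g\}\le(\nu_j^-)^J$. By Lemma 3.1(c) and (d),
$$\sum_j(\nu_j^-)^J\le C\Lambda^J\sum_{m\ge0}(m+1)^2e^{(m+1)/\tau-Jm}=O(\Lambda^J)\to0.$$
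So, outside probability $o(1)$,
$$n_j\le1/\tau=\sqrt s+1\qquad\text{for all }j.\tag{7.1}$$

**Step 2: High samples containing a given set.** Put $z_j=e^{\lambda(g_j-q)}$. Gaussian integration and Markov's inequality show that, outside probability $o(1)$,
$$\frac1K\sum_jz_j^m\le K^{m^2\tau^2-2m\tau+o(1)}\le K^{-m\tau+o(1)}\tag{7.2}$$
for all integers $1\le m\le1/\tau$. Fix such a $g$.

Let $T$ be a set of $r$ atoms, with $1\le r\le s$. The indicator that a code $x$ is high is at most $e^{\lambda(sq-\alpha_-)}\prod_{j\in\operatorname{supp}x}z_j$. Therefore
$$M\,\mathbb P_x\{T\subseteq\operatorname{supp}x,\ x\text{ is high}\}\le CMK^{-r}e^{\lambda(sq-\alpha)}\Big(\frac1K\sum_jz_j\Big)^{s-r}\prod_{j\in T}z_j.$$
We have $M\le K^{2\sqrt s\,\tau+o(1)}$ and $1-\tau=\sqrt s\,\tau$. By the first inequality in (7.2), the exponent of $K$ in the prefactor is at most $o(1)$ plus
$$2\sqrt s\,\tau-r+2\tau(s-\sqrt s)+(s-r)(\tau^2-2\tau)=(1-r)s\tau^2\le0.$$
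Hence
$$M\,\mathbb P_x\{T\subseteq\operatorname{supp}x,\ x\text{ is high}\}\le K^{o(1)}\prod_{j\in T}z_j.\tag{7.3}$$

**Step 3: No new sample enters.** Let $\sigma=s$ if $s\ge5$, and $\sigma=s+1$ otherwise. In both cases $\sigma>2\sqrt s$.

Call sample $i$ a *challenger* if it contains distinct atoms $j_1,\dots,j_t$ for which there are integers $1\le m_a\le1/\tau$ with the following properties: $\sum_am_a=\sigma$, and each $j_a$ lies in at least $m_a$ high samples other than $i$.

Fix the $j_a$ and $m_a$. The last property is witnessed by distinct high samples containing nonempty sets $T_1,\dots,T_u\subseteq\{j_1,\dots,j_t\}$, which together cover each $j_a$ exactly $m_a$ times. There are boundedly many such families of sets. By independence of the samples and (7.3), a witness exists with probability at most $K^{o(1)}\prod_az_{j_a}^{m_a}$.

Independently of this, sample $i$ contains $j_1,\dots,j_t$ with probability at most $(s/K)^t$. Sum over the atoms using (7.2), then over the boundedly many choices of $t$ and $(m_a)$, and finally over $i$. The expected number of challengers is at most
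$$MK^{-\sigma\tau+o(1)}\le K^{(2\sqrt s-\sigma)\tau+o(1)}\to0.$$

Suppose that there is no challenger and that (6.7) and (7.1) hold. An unselected sample with $\langle n,x_i\rangle\ge\sigma$ would be a challenger. So every unselected sample has $\langle n,x_i\rangle\le\sigma-1\le s$. Every selected sample has $\langle n,x_i\rangle\ge s$, from its own contribution to $n$.

The tie rule now gives $S^{(1)}=S^{(0)}$. When $s\ge5$, the comparison is strict and no tie rule is needed. All later steps repeat this one.

The frequency bound follows from (7.1). Since $\|n\|_2^2\ge\|n\|_1=sL$,
$$|\langle d^{(r)},a_j\rangle|=\frac{n_j}{\|n\|_2}\le\frac{\sqrt s+1}{\sqrt{sL}}\le\frac2{\sqrt L}.$$
Letting $\eta\to0$ completes the proof. ∎

## 8. Conclusions

Three-step convergence of IAR requires neither complete data nor orthogonal atoms. It is governed by the number $\Lambda$ of initially selected samples that contain the best atom. For fixed sparsity and orthonormal atoms, the original iteration succeeds when $\Lambda\to\infty$ and freezes when $\Lambda\to0$. A larger first selection increases $\Lambda$ and makes the sample size nearly linear in $K$.

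Our proofs assume binary coefficients, noiseless data and sparsity below $\log^2K$. We have proved the condition on $N$ to be sufficient, but not necessary. Whether longer runs succeed at larger sparsity or greater overcompleteness remains open.

## Appendix. Subset sums of nearly independent Gaussians

Let $\phi$ be the standard Gaussian density. We use the standard Mills bounds
$$t\le\frac{\phi(t)}{\Psi(t)}\le t+\min(1,1/t)\qquad(t>0).\tag{A.1}$$
Let $\phi_\Sigma$ denote the density of $\mathcal N(0,\Sigma)$ on $\mathbb R^r$. If $0\le\beta<1$ and $(1-\beta)I\preceq\Sigma\preceq(1+\beta)I$, then comparing determinants and quadratic forms gives
$$\Big(\frac{1-\beta}{1+\beta}\Big)^{r/2}\phi_{(1-\beta)I}\le\phi_\Sigma\le\Big(\frac{1+\beta}{1-\beta}\Big)^{r/2}\phi_{(1+\beta)I}.\tag{A.2}$$

Part (ii) of the next lemma extends the second-moment argument of [1] to correlated coordinates and growing subset size. Part (iii) is a form of the classical limit for Gaussian maxima [13].

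**Lemma A.1.** *Let $(Z_1,\dots,Z_{K-1})$ be Gaussian. Suppose that all means and all entries of $\operatorname{Cov}(Z)-I$ have absolute value at most $\zeta=3\ell^{-13/2}$. For $1\le n\le\ell^2$, let $F_n(t)$ be the fraction of $n$-element index sets on which $Z$ has sum at least $t$. Then, uniformly in $n$ and in $0\le v\le3q$:*

- (i) $\mathbb EF_n(v\sqrt n)=(1+O(\ell^{-7/2}))\Psi(v)$;
- (ii) if $v^2\le0.9(n+1)\ell$, then $\operatorname{Var}F_n(v\sqrt n)=O(\ell^{-7/2})\Psi(v)^2$.

*Moreover, for fixed $u\in\mathbb R$:*

- (iii) $\mathbb P\{\max_jZ_j\le q+u/q\}\to\exp(-e^{-u})$.

*Proof.* For $|T|=n$, the variable $Z_T=n^{-1/2}\sum_{j\in T}Z_j$ has mean $O(\zeta\sqrt n)$ and variance $1+O(\zeta n)$. By (A.1),
$$\mathbb P\{Z_T\ge v\}=\Psi\big(v+O(\zeta nq)\big)=(1+O(\zeta nq^2))\Psi(v).$$
Since $\zeta nq^2=O(\ell^{-7/2})$, this proves (i).

If $T$ and $T'$ are disjoint, then $\operatorname{Cov}(Z_T,Z_{T'})=O(\zeta n)$. Applying (A.2) to the centered pair, and then (A.1), gives
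$$\mathbb P\{Z_T\ge v,\ Z_{T'}\ge v\}\le(1+O(\ell^{-7/2}))\Psi(v)^2.$$
If $|T\cap T'|=r\ge1$, then $Z_T+Z_{T'}$ has variance $2+2r/n+O(\zeta n)$. The joint probability is at most
$$\mathbb P\{Z_T+Z_{T'}\ge2v\}\le Ce^{-v^2n/(n+r)}\le Cq^2e^{v^2r/(n+r)}\Psi(v)^2\le Cq^2K^{0.9r}\Psi(v)^2.$$
The fraction of pairs with this overlap is at most $(n^2/(K-1))^r$. Overlapping pairs therefore contribute $O(q^2n^2K^{-0.1})\Psi(v)^2$ to the second moment. Subtracting the square of the mean proves (ii).

For fixed $r$, the two-sided bound (A.2) shows that any $r$ distinct coordinates all exceed $q+u/q$ with probability $(1+o(1))\Psi(q+u/q)^r$, uniformly in the choice of coordinates. Since $K\Psi(q+u/q)\to e^{-u}$, the $r$th factorial moment of the number of exceedances tends to $e^{-ru}$. This number thus converges in law to a Poisson variable of mean $e^{-u}$, which proves (iii). ∎
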